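# Faster Maximum Sum-of-Splits Clustering from a Minimum Spanning Tree with Small Integer Weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hansen, Jaumard and Frank (1989) find, for every $M$, a partition of $N$ entities into $M$ clusters with the largest sum of splits. Their algorithm takes quadratic time even when a minimum spanning tree is known. Suppose that such a tree is given and that its weights are integers between $0$ and $W$. We present a randomized algorithm which, with high probability, computes the exact optimal values for all $M$ in $\tilde O(NW^{3/4})$ time. An optimal partition for any $M$ can then be listed in $\tilde O(N)$ time. For one prescribed $M$, time $\tilde O(NW^{1/2})$ suffices. With unrestricted real weights, computing all optimal values is at least as hard as $(\max,+)$-convolution, even for points on a line.

**Résumé:** On suppose donné un arbre de poids minimum sur $N$ objets, à poids entiers entre $0$ et $W$. Un algorithme probabiliste calcule alors, avec forte probabilité, la plus grande somme des écarts pour tous les nombres de classes en temps $\tilde O(NW^{3/4})$, et pour un nombre fixé en temps $\tilde O(NW^{1/2})$.

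**Keywords:** Partition; Split; Dendrogram; Convolution; Complexity; Randomized algorithm.

## 1. Introduction

One purpose of cluster analysis is to divide a set of $N$ entities into well separated groups. The separation of a cluster may be measured by its *split*, the least dissimilarity between one of its entities and any of the others. Single linkage maximizes the smallest split of a partition (Delattre and Hansen 1980), but not the average split. The main theorem of Hansen, Jaumard and Frank (1989) states that partitions with maximum sum of splits can be computed for all numbers $M$ of clusters in $\Theta(N^2)$ time.

This is optimal when a full dissimilarity matrix must be read. However, the problem depends on the data only through a minimum spanning tree, which is often much cheaper to obtain. It takes near-linear time for a sparse graph, or for points in the plane under the rectilinear distance (Hwang 1979). The quadratic optimization over the dendrogram is then the bottleneck.

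We show that if the tree is given and has integer weights between $0$ and $W$, a randomized algorithm finds all optimal values exactly, with high probability, in $\tilde O(NW^{3/4})$ time. For one prescribed $M$ the time is $\tilde O(NW^{1/2})$. Here $\tilde O$ hides powers of $\log N$. Both bounds are near-linear when $W$ is polylogarithmic.

The best earlier bounds known to us follow from work on a more general problem. Replacing a cluster of the dendrogram by its two children changes the sum of splits by a fixed amount. Our problem is therefore a case of *tree sparsity*, the search for a heaviest rooted subtree of given size. Cygan, Mucha, Węgrzycki and Włodarczyk (2019), following Backurs, Indyk and Schmidt (2017), reduce tree sparsity to $(\max,+)$-convolution. Alman and Vassilevska Williams (2026) showed that this convolution takes truly subquadratic time. For integers of logarithmic length, the best exponent we know is $1.834$, due to Liu (as reported by Zhou 2026). For weights at most $W$ one may instead use monotone convolution (Chi, Duan, Xie and Zhang 2022; Bringmann, Dürr and Polak 2024). Together these results give
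$$\tilde O\big(\min\{N^{1.834},\,N^{3/2}W^{1/2}\}\big).$$
Our bound for all $M$ is polynomially smaller whenever $W\le N^{1.11}$, and our bound for one $M$ whenever $W\le N^{1.66}$.

Several of our tools come from the study of knapsack problems, and are credited where they are used. The main new step is a decomposition of the dendrogram into few independent blocks, one of which holds many clusters that can be deleted cheaply. This allows the number of clusters to be handled approximately during the computation and corrected at the end without loss.

Section 2 fixes the notation. Section 3 gives properties of the single-linkage hierarchy and explains why we restrict the weights. Section 4 describes the structure of an optimal solution. The algorithm for all $M$ is in Section 5 and that for one $M$ in Section 6. Section 7 concludes.

## 2. Problem Statement

Let $O$ be a set of $N$ entities with symmetric nonnegative dissimilarities $d_{kl}$. The split of a nonempty proper subset $C$ is
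$$s(C)=\min\{d_{kl}: O_k\in C,\ O_l\notin C\},$$
and $s(O)=0$. For a collection $P$ of clusters, let $ss(P)=\sum_{C\in P}s(C)$. We seek, for $M=2,\dots,N$,
$$F(M)=\max\{ss(P): P\text{ is a partition of }O\text{ into }M\text{ clusters}\}.$$

The input is a minimum spanning tree $T$. Every split is attained on an edge of $T$. Fusing clusters along the edges of $T$ in nondecreasing order of weight gives, in $O(N\log N)$ time, the single-linkage hierarchy $H$. This is a binary tree of $2N-1$ clusters, and the split of a cluster is the weight of the edge along which it is fused. We write $H(C)$ for the set of clusters of $H$ contained in $C$.

Except in Theorem 3, the weights of $T$ are integers in $[0,W]$ with $W\ge1$ an integer, and we count operations on words of $O(\log (NW))$ bits. We assume $W\le N^2$, since otherwise the quadratic algorithm meets our bounds. *With high probability* means with probability at least $1-N^{-c}$, for any constant $c$ fixed in advance.

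The $(\max,+)$-convolution of two sequences is $(f\oplus g)(k)=\max_{i+j=k}(f(i)+g(j))$. We use the following result.

**Monotone convolution** (Bringmann, Dürr and Polak 2024, Theorem 7, extending Chi et al. 2022). *The convolution of two nonincreasing sequences of length at most $\ell$, with entries in $\{0,\dots,h\}$, can be computed with high probability in $\tilde O(\ell\sqrt h)$ time.*

By repetition, each call may be assumed correct with high probability in terms of $N$.

## 3. Properties of the Single-Linkage Hierarchy

A *family* is a subset $A$ of $H$. A *packing* of $A$ is a set of pairwise disjoint members of $A$. The *profile* $f_A(k)$ is the largest sum of splits of a packing with $k$ members. It is defined for $0\le k\le r$, where $r$ is the number of minimal members of $A$.

Hansen, Jaumard and Frank (1989, Theorem 2) show that $F(M)$ is attained by a partition made of clusters of $H$. We need a variant.

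**Theorem 1** *For $M\ge2$, $F(M)=f_H(M)$. An optimal packing becomes an optimal partition when the uncovered entities are added to a member of least split.*

*Proof.* In each cluster $C$ of a partition choose an entity, and take its component in the forest of edges of $T$ lighter than $s(C)$. This component belongs to $H$, lies in $C$, and has split at least $s(C)$. Hence $F(M)\le f_H(M)$.

Conversely, the enlarged member of a packing is the complement of the union of the other members. Its split is at least the least of their splits, so it has not decreased. ∎

For a real $\lambda$, put
$$v_\lambda(P)=ss(P)-\lambda|P|,\qquad L_A(\lambda)=\max\{v_\lambda(P):P\text{ a packing of }A\}.$$
Let $\hat f_A$ be the least concave majorant of $f_A$. The $k$-th *slope* of $A$ is $\hat f_A(k)-\hat f_A(k-1)$. Profiles need not be concave: in the example of Hansen, Jaumard and Frank, $F(5),F(6),F(7)$ are $41,39,38$. They are nearly concave, however, as are knapsack profiles (Bringmann and Cassis 2023).

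**Theorem 2** *If $\lambda$ is the $k$-th slope of $A$, then $|\lambda|\le W$ and $f_A(k)-\lambda k\ge L_A(\lambda)-W$.*

*Proof.* Deleting a member of a packing loses at most $W$. If a packing has fewer than $r$ members, either a minimal member of $A$ can be added, or some member can be replaced by two minimal ones. This also loses at most $W$. Consecutive values of $f_A$ thus differ by at most $W$, and $|\lambda|\le W$.

There are packings $P,Q$ maximizing $v_\lambda$ with $|P|\le k\le|Q|$. For each maximal member $C_i$ of $P\cup Q$, let $P_i$ and $Q_i$ be the parts of $P$ and $Q$ inside $C_i$. Then $v_\lambda(P_i)=v_\lambda(Q_i)$, since otherwise an exchange would improve $P$ or $Q$. Replace the $P_i$ by the $Q_i$ one at a time. All packings obtained maximize $v_\lambda$, so we are done if one has $k$ members.

Otherwise some step passes from $P'$ to $Q'$ with $|P'|<k<|Q'|$. In this step $q=|Q_i|\ge2$, so $P_i=\{C_i\}$. Let $j=k-|P'|+1$ and $\theta=(j-1)/(q-1)\le j/q$. Replace $C_i$ in $P'$ by the $j$ members of $Q_i$ with largest splits. The new packing has $k=(1-\theta)|P'|+\theta|Q'|$ members, and its sum of splits is at least
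$$ss(P')-s(C_i)+\theta\, ss(Q_i)\ \ge\ (1-\theta)ss(P')+\theta\, ss(Q')-W\ =\ L_A(\lambda)+\lambda k-W.\qquad∎$$

We use the following decomposition from Backurs et al. (2017) and Cygan et al. (2019). Joining each cluster to its larger child, with ties broken arbitrarily, partitions $H$ into *chains* $C_1\supset\dots\supset C_p$, with $C_p$ a singleton. The ancestors of any cluster lie on $O(\log N)$ chains. For an interval $J\subseteq[1,p]$ define the *open* and *closed* families
$$U_J=\bigcup_{i\in J,\ i<p}H(C_i\setminus C_{i+1}),\qquad V_J=U_J\cup\{C_i:i\in J\}.$$
If $J$ consists of $J'$ followed by $J''$, then
$$f_{U_J}=f_{U_{J'}}\oplus f_{U_{J''}},\qquad f_{V_J}=\max\{f_{V_{J'}},\ f_{U_{J'}}\oplus f_{V_{J''}}\},\tag{1}$$
because a packing that uses some $C_i$ with $i\in J'$ uses no member of $V_{J''}$. The same formulas hold for $L$, with $+$ in place of $\oplus$.

The intervals obtained by repeatedly halving $[1,p]$ are called *basic*, as are their families. Every interval is a disjoint union of $O(\log N)$ basic ones. Every cluster belongs to $O(\log^2N)$ basic families, and $H$ itself is basic.

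Theorem 2, formulas (1) and the near-convex convolution of Bringmann and Cassis (2023) would already give time $\tilde O(NW)$. Before lowering the exponent of $W$, we show that for unrestricted weights the problem contains general convolution.

**Theorem 3** *From two real sequences $a,b$ of length $n$ one can construct, in $O(n)$ arithmetic operations and comparisons, $2n$ sorted points on a line and a number $c$ such that $F(M)=c+(a\oplus b)(M)$ for $M=2,\dots,2n$.*

*Proof.* We may assume $a_1=b_1=0$. Let $\delta>0$ bound the absolute differences of consecutive terms in both sequences. Put
$$g_0=2^n\delta,\qquad g_i=(g_{i-1}+a_{i+1}-a_i)/2\quad(1\le i<n).$$
Since $g_i+\delta\ge(g_{i-1}+\delta)/2$, all $g_i$ exceed $\delta$, and hence they decrease. Define $g'_i$ from $b$ in the same way. Take points with consecutive gaps $g'_{n-1},\dots,g'_1,g_0,g_1,\dots,g_{n-1}$.

The children of the root of $H$ are the two halves. The right half has just one partition into $i$ clusters of $H$, namely its first $i-1$ points as singletons and the remainder. Its sum of splits is $g_1+\dots+g_{i-1}+g_{i-1}$. This equals $g_0$ for $i=1$ and grows by $2g_i-g_{i-1}=a_{i+1}-a_i$, so it equals $g_0+a_i$. The left half is similar. As some optimal partition consists of clusters of $H$, the claim holds with $c=2g_0$. ∎

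This reduction lengthens the numbers by $O(n)$ bits, so it concerns the model with unit-cost real arithmetic.

## 4. A Property of Optimal Packings

Fix a basic family $A$. For $C\in A$ write $L_C$ for $L_{A\cap H(C)}$. A *scale* is a pair $(w,\gamma)$, where $w=2^j\le N$ with $j\ge0$ an integer, and $\gamma\in[-W,W]$ is a multiple of $W/w$. With it we associate
$$R=R_j=(3+5j)W,\qquad \rho=2R/w,\qquad \mu=\lfloor\gamma+\rho\rfloor .$$
Note that $R=\tilde O(W)$. A number is *critical* if it lies in $[\gamma-\rho,\gamma+\rho]$. The scale is *useful* if more than $w/4$ members of $A$ have critical splits. In that case some integer is critical, so $|\mu-\gamma|\le\rho$.

A cluster $C\in A$ is *poor* if $L_C(\gamma)\le R$. A split above $\mu$ exceeds $\gamma+\rho$, and a subset of a packing is a packing. Therefore:

$$\text{a packing inside a poor cluster has fewer than } w/2 \text{ members with split above }\mu.\tag{2}$$

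**Theorem 4** *Let $P$ attain $f_A(k)$ with $k\ge1$, and let $\lambda$ be the $k$-th slope of $A$. There is a useful scale with $\gamma-W/w<\lambda\le\gamma$ such that:*

*(i) every member of $P$ is poor;*

*(ii) every poor cluster contains fewer than $2w$ members of $P$;*

*(iii) some poor cluster contains at least $w$ members of $P$, more than $w/4$ of which have critical splits.*

*Proof.* Let $P_C=P\cap H(C)$. By Theorem 2, no change of $P$ increases $v_\lambda$ by more than $W$. We may delete any part of $P$. If $P_C$ is nonempty, we may also replace it by any packing inside $C$. Hence
$$v_\lambda(Q)\ge-W\ \ \text{for }Q\subseteq P,\qquad L_C(\lambda)\le v_\lambda(P_C)+W\ \ \text{if }P_C\ne\emptyset.\tag{3}$$
In particular $L_C(\lambda)\le3W$ for $C\in P$. So there is a largest $j\ge0$ for which some $C^*\in A$ satisfies $|P_{C^*}|\ge2^j$ and $L_{C^*}(\lambda)\le R_j$. Take $w=2^j$, and round $\lambda$ up to a multiple $\gamma$ of $W/w$. Since each $L_C$ is nonincreasing, (i) holds and $C^*$ is poor.

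Suppose that a poor cluster contains at least $2w$ members of $P$. Pass repeatedly to a child containing at least half of them, until a cluster $C$ with $2w\le|P_C|<4w$ is reached. It belongs to $A$, since a basic family contains every cluster lying between two of its members, and it is poor. By (3),
$$L_C(\lambda)\le v_\gamma(P_C)+4w\cdot W/w+W\le R_j+5W=R_{j+1}.$$
This contradicts the choice of $j$ and proves (ii).

By (2), fewer than $w/2$ members of $P_{C^*}$ have splits above $\gamma+\rho$. As $\gamma-\rho<\lambda-5W/w$, (3) shows that fewer than $w/5$ have splits below $\gamma-\rho$. This proves (iii), and the scale is useful. ∎

## 5. The Blocks of a Dendrogram and an Algorithm

We compute the profiles of all basic families, taking lower chains first and, within a chain, shorter intervals first. With each profile we store its concave majorant, its slopes and the sorted splits of its family. Let $A$ be the current family, and assume that its interval $J$ has at least two elements. Whenever $J$ itself is to be cut into basic intervals, we use its two halves. Thus only stored families are consulted.

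### Blocks

Fix a useful scale. A stored family is *active* if more than $w/4$ of its members have critical splits, or more than $w/4$ of its slopes are critical. We extract *blocks* from $A$ by two rules.

(a) To treat a closed family $V_{[a,e]}$, find the first $i\in[a,e]$ such that $C_i$ is poor, and declare $V_{[i,e]}$ a *poor block*. If there is none, put $i=e+1$. Cut $[a,i-1]$ into $O(\log N)$ basic intervals and treat their open families.

(b) To treat a basic open family $U_K$, declare it a *quiet block* if it is not active. Otherwise treat the open families of the two halves of $K$ or, if $K=\{i\}$, treat $H(C_i\setminus C_{i+1})$, which is the closed family of a whole chain.

We start with $A$ if it is closed, and with its two halves if it is open. Members of different blocks are disjoint. A block contains, with any member, all members of $A$ inside it. Every poor cluster belongs to a block.

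**Lemma 1** *Let $m$ be the number of blocks at a scale. The sum of $mw$ over all useful scales is $\tilde O(|A|)$. These scales and their blocks can be found in $\tilde O(|A|)$ time.*

*Proof.* Fix $w$. A number is critical for at most $4R/W+1=O(\log N)$ values of $\gamma$. So there are $\tilde O(|A|/w)$ useful values, which can be found by sorting. Likewise a family $B$ is active for $\tilde O(|B|/w)$ values. The open families met are subsets of $A$ and have total size $\tilde O(|A|)$.

At one scale, the start and each active family met cause $O(\log N)$ further applications of the rules. There are thus $\tilde O(|A|/w)$ applications in all for this $w$. Each takes polylogarithmic time. Indeed, activity is tested by binary search, and so is $L(\gamma)$ evaluated for a stored family. Formulas (1) then give $L_{C_i}(\gamma)$, and the first poor $C_i$ is found by another binary search. Finally, $w$ takes $O(\log N)$ values. ∎

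### Products of point sets

Represent a packing $Q$ by the integer point $(|Q|,v_\mu(Q))$. Say that a point $(x,y)$ is *covered* by a set $X$ if $X$ contains points $(x',y')$ and $(x'',y'')$, possibly equal, with
$$x'\le x\le x''\le x'+w/4,\qquad y',y''\ge y.$$
In every set we keep only the highest point at each abscissa, which does not affect covering. This notion is a planar version of the approximation of subset sums by Kellerer, Mansini, Pferschy and Speranza (2003). The use of short cells in the next proof follows Bringmann and Nakos (2021).

We need two observations. First, at a covered point, any form $y-\nu x$ is at most its maximum on $X$.

Second, covering is transitive. Let $a$ be covered by a left point $a'$ and a right point $a''$, both covered by $X$. If neither of their covering pairs encloses the abscissa of $a$, then the right point for $a'$ and the left point for $a''$ enclose it. These lie horizontally between $a'$ and $a''$, so they cover $a$.

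**Lemma 2** *Let $X,Y\subset\mathbb Z^2$ each have their abscissae among $\ell$ consecutive integers, and let $h=R(1+\ell/w)$. In time $\tilde O(\ell+\min\{\ell\sqrt h,\ h\sqrt\ell\})$ one can compute, with high probability, a set $X\circ Y\subseteq X+Y$ with the following property. Let $a$ be covered by $X$ and $b$ by $Y$. Suppose that some form $\psi(x,y)=y-\nu x$ with $|\nu|\le3R/w$ is at most $\psi(a+b)+2R$ on $X+Y$. Then $a+b$ is covered by $X\circ Y$.*

*Proof.* Let $a',a''$ cover $a$, and let $b',b''$ cover $b$. Two consecutive points among $a'+b'$, $a''+b'$, $a''+b''$ cover $a+b$. By transitivity it suffices to cover each of these two. Let $(x,y)$ be one of them. Then $\psi(x,y)\ge\psi(a+b)-3R/4$, so
$$y'-y\le3R\,(1+|x'-x|/w)\qquad\text{for all }(x',y')\in X+Y.\tag{4}$$
Delete from each of $X$ and $Y$ the points lying more than $3h$ below its highest point. By (4), the two summands of $(x,y)$ remain.

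Translate the abscissae to start at $0$. Let $c=\lceil w/8\rceil$, so that $2c-2\le w/4$. Apply to both sets the map
$$(ci+r,\ y)\mapsto(2ci+r,\ y-7Ri),\qquad0\le r<c.$$
A sum of two images has the form $(2cI+r,\,y-7RI)$ with $0\le r\le2c-2$, and determines the point $(cI+r,y)$ of $X+Y$. Put into $X\circ Y$ the points determined by the coordinatewise maximal sums. Do the same for the map to $(-2ci-r,\ y+7Ri)$.

Let $(I,r)$ arise from the two summands of $(x,y)$. Under the first map their sum is dominated by a maximal sum, with parameters $I',r',y'$, and $d=I'-I\ge0$. If $d\ge1$, then $y'-y\ge7Rd$, while the corresponding abscissae differ by at most $w(d+1/4)$. This contradicts (4). Hence $I'=I$, $r'\ge r$ and $y'\ge y$. The second map similarly gives a point with the same $I$, with $r''\le r$ and $y''\ge y$. These two points cover $(x,y)$.

Each image lies in a box of width $O(\ell)$ and height $O(h)$. Describe it by the nonincreasing sequence whose $i$-th term is the largest ordinate at abscissae at least $i$. The convolution of two such sequences describes the sum in the same way, and so yields its maximal points. Monotone convolution takes time $\tilde O(\ell\sqrt h)$, or $\tilde O(h\sqrt\ell)$ after exchanging the axes. ∎

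With each block $B$ we now associate two sets $X_B^*\subseteq X_B$ of points of packings of $B$.

For a quiet block, let $k_0$ be the number of its slopes above $\gamma+\rho$. Then $X_B$ consists of the profile points $(x,f_B(x)-\mu x)$ with $k_0-w\le x\le k_0+2w$, and $X_B^*$ is empty.

For a poor block $V_{[i,e]}$, cut $[i,e]$ into $O(\log N)$ basic intervals. Combine their stored profile points from right to left by the second formula of (1), using union for the maximum and $\circ$ for $\oplus$, and keeping only abscissae in $[0,3w]$ throughout. This gives $X_B$ in $\tilde O(w\sqrt W)$ time. Its points with abscissa at least $3w/4$ form $X_B^*$.

In the next two lemmas, $P$, $k$, $\lambda$ and the scale are those of Theorem 4. Let $a_B$ be the point of $P\cap B$. Put $\psi(x,y)=y-(\lambda-\mu)x$, so that $\psi$ takes the value $v_\lambda(Q)$ at the point of a packing $Q$. By Theorem 4(i), $P$ lies in the union of the blocks. Since packings of different blocks can be united, Theorem 2 gives
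$$\sum_B\big(L_B(\lambda)-\psi(a_B)\big)\le W,\qquad\text{with every term nonnegative.}\tag{5}$$

**Lemma 3** *Each $a_B$ is covered by $X_B$. For some block $B^*$, it is covered by $X^*_{B^*}$.*

*Proof.* Let $B$ be quiet and $x=|P\cap B|$. If $x<k_0-w$, the $w$ slopes following $x$ exceed $\lambda+W/w$. If $x>k_0+2w$, the $w$ slopes preceding $x$ are below $\gamma-\rho<\lambda-W/w$, since at most $w/4$ slopes are critical. In both cases $\hat f_B(x)-\lambda x<L_B(\lambda)-W$, contrary to (5). So the profile point at $x$ is in $X_B$ and covers $a_B$.

Let $B$ be poor. We follow $P\cap B$ through (1), and show inductively that each of its parts is covered by the corresponding set. Use Lemma 2 with $\nu=\gamma-\mu$. Every packing of $B$ has $v_\gamma\le R$. Every $Q\subseteq P\cap B$ has fewer than $2w$ members, so $v_\gamma(Q)\ge-3W\ge-R$ by (3). The hypothesis of Lemma 2 therefore holds. The covering points have abscissae below $3w$ and are kept.

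The cluster in Theorem 4(iii) lies in a block $B^*$ having more than $w/4$ members with critical splits. This block is not quiet, so it is poor. As $|P\cap B^*|\ge w$, the points covering $a_{B^*}$ have abscissae at least $3w/4$. ∎

### Merging the blocks

We merge the blocks in random order, as Bringmann and Cassis (2023) and Bringmann, Dürr and Polak (2024) merge knapsack items. We also use the zero-sum exchange behind the proximity bounds of Eisenbrand and Weismantel (2018) and Polak, Rohwedder and Węgrzycki (2021); see Pawlewicz (2026) for the related multiple-choice knapsack problem.

Sort the edges of the upper convex hulls of all the $X_B$ by nonincreasing slope. Let $b_B(t)$ be the vertex of the hull of $X_B$ reached from its left end along those of its edges that are among the first $t$. For each $t$, the points $b_B(t)$ maximize a common form $y-\nu_tx$ on their respective sets. For a set $S$ of blocks, let $x_S(t)$ be the sum of the abscissae of the $b_B(t)$, $B\in S$. It is nondecreasing in $t$, with steps at most $3w$.

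Let $\kappa$ be a large constant and $\Delta=\kappa w^{3/2}\log N$. Give each block an independent random string of $\lceil\kappa\log N\rceil$ bits. With high probability the strings are distinct. Each prefix defines a set $S$ of blocks, for which we compute sets $Z_S$ and $Z_S^*$. For a single block these are $X_B$ and $X_B^*$. If the next bit divides $S$ into nonempty sets $S'$ and $S''$, proceed as follows.

(a) Mark $t=0$. Then repeatedly mark the first $t$ at which $x_S$ exceeds its value at the previous mark by more than $\Delta$.

(b) For each marked $t$, restrict the sets of $S'$ and $S''$ to abscissae within $3\Delta$ of $x_{S'}(t)$ and $x_{S''}(t)$, respectively. Using these restrictions, add $Z_{S'}\circ Z_{S''}$ to $Z_S$, and add $Z^*_{S'}\circ Z_{S''}$ and $Z_{S'}\circ Z^*_{S''}$ to $Z_S^*$.

Let $Z^*$ be the starred set for the empty prefix. Each of its points represents a packing of $A$ with at least $3w/4$ members in some poor block.

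**Lemma 4** *At any useful scale, merging takes $\tilde O(mwW^{3/4})$ time. At the scale of Theorem 4, the point $(k,v_\mu(P))$ is covered by $Z^*$ with high probability.*

*Proof.* For a set $S$ there are at most $1+3w|S|/\Delta$ marks. Each product has $\ell=O(\beta w)$ and $h=O(\beta R)$, where $\beta=\min\{|S|,\Delta/w\}=\tilde O(\sqrt w)$. Bounding the minimum in Lemma 2 by the geometric mean, its cost is
$$\tilde O\big(\beta w\,(1+R^{3/4}\beta^{1/2}w^{-1/4})\big)=\tilde O(\beta wW^{3/4}).$$
So $S$ costs $\tilde O(|S|wW^{3/4})$. Each block lies in $O(\log N)$ sets $S$, which gives the time bound.

By Lemma 3, the abscissa of $a_B$ lies between the extreme abscissae of $X_B$. We can thus choose $t$ so that the abscissae of all the $b_B(t)$ sum to within $3w$ of $k$. Let $d_B$ be the abscissa of $a_B-b_B(t)$. Then $|d_B|\le3w$ and $|\sum d_B|\le3w$.

Choose an inclusion-maximal set of blocks, not containing $B^*$, whose $d_B$ sum to zero. For these blocks replace $a_B$ by $b_B(t)$, so that their $d_B$ become zero. The total abscissa is unchanged. The total ordinate does not decrease, since the $b_B(t)$ maximize a common form. Hence (5) and the conclusion of Lemma 3 remain true.

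The $d_B$ of the other blocks, $B^*$ excepted, have no nonempty subcollection with sum zero, and their total lies in $[-6w,6w]$. Order them by taking, whenever possible, a positive term if the current sum is at most zero and a negative term otherwise. The partial sums stay in $[-3w,3w]$ until the required sign is unavailable, and then move monotonically to the total. They are distinct integers in $[-6w,6w]$. So at most $12w+1$ of all the $d_B$ are nonzero, and $\sum d_B^2=O(w^3)$.

These choices do not depend on the strings. For a fixed prefix, the blocks enter $S$ independently with equal probabilities, so $\sum_{B\in S}d_B$ has mean at most $3w$ in absolute value. By Hoeffding's inequality and a union bound, with high probability $|\sum_{B\in S}d_B|\le\Delta$ for all prefixes.

We now show by induction that $a_S=\sum_{B\in S}a_B$ is covered by $Z_S$, and by $Z_S^*$ if $B^*\in S$. Let $t_0$ be the last mark not after $t$. Between $t_0$ and $t$, each of $x_{S'}$ and $x_{S''}$ grows by at most $\Delta$. Since $2\Delta+w/4\le3\Delta$, the points covering $a_{S'}$ and $a_{S''}$ survive the restriction at $t_0$. Every sum of points of the two operands represents a packing of the blocks of $S$. On such sums, by (5),
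$$\psi\le\sum_{B\in S}L_B(\lambda)\le\psi(a_S)+W.$$
Also $|\lambda-\mu|\le\rho+W/w\le3R/w$. Lemma 2 completes the induction. ∎

### The algorithm

**Algorithm BMSS (Block Maximum Sum-of-Splits)**

(1) *Initialization.* Build $H$, its chains and its basic families.

(2) *Current step.* Take the next basic family $A$.

If its interval is $\{i\}$, the profile is immediate: $U_{\{i\}}$ is empty or is the closed family of a lower chain, and adding $C_i$ affects only the value at $1$.

Otherwise compute $Z^*$ at every useful scale. Each $(x,y)\in Z^*$ *offers* the value $y+\mu k$ to every integer $k\in[x-w/4,\,x]$. Set $f_A(k)$ to the largest value offered to $k$, and $f_A(0)=0$.

(3) *Output.* Return $f_H(M)$ for $M=2,\dots,N$.

**Theorem 5** *Given a minimum spanning tree with integer weights in $[0,W]$, algorithm BMSS computes $F(2),\dots,F(N)$ with high probability in $\tilde O(NW^{3/4})$ time. A maximum sum-of-splits partition for any $M$ can then be listed in $\tilde O(N)$ time.*

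*Proof.* Assume that the stored profiles are correct. We first show that no offer is too large. By (2), the packing represented by $(x,y)\in Z^*$ has more than $w/4$ members with split at most $\mu$. Deleting $x-k$ of them does not decrease $v_\mu$. This leaves a packing with $k$ members and sum of splits at least $y+\mu k$.

Next let $P$ attain $f_A(k)$. By Theorem 4 and Lemma 4, with high probability some $Z^*$ contains a point $(x,y)$ with $k\le x\le k+w/4$ and $y\ge v_\mu(P)$. Its offer to $k$ is at least $f_A(k)$. There are polynomially many families, values of $k$ and calls to monotone convolution. A union bound and Theorem 1 therefore give correctness.

The best offers of one scale are found in $O(mw)$ time by sliding a window over $Z^*$. By Lemmas 1 and 4, the family $A$ costs $\tilde O(|A|W^{3/4})$. The basic families have total size $O(N\log^2N)$, which gives the time bound. A run that exceeds it is stopped and counted as a failure.

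To recover packings, keep the point sets and the origin of each best offer. A point of a product is written as a sum by scanning one operand. In $\tilde O(|A|)$ time an offer is thus traced to profile entries of pairwise disjoint stored subfamilies of $A$. Recover their packings recursively, unite them, and delete the $x-k$ members of least split. The recursion has depth $O(\log^2N)$, and the families at each depth are disjoint, so it takes $\tilde O(N)$ time. Theorem 1 gives the partition. ∎

## 6. A Prescribed Number of Clusters

For a single $M$, the profiles of the basic families are not needed, and one mark suffices in each merge.

**Theorem 6** *Given $M$ and a minimum spanning tree with integer weights in $[0,W]$, a maximum sum-of-splits partition into $M$ clusters can be found with high probability in $\tilde O(NW^{1/2})$ time.*

*Proof.* Apply Theorem 4 with $A=H$ and $k=M$, and try every $w$. The smallest packing maximizing $v_\gamma$ has as many members as $H$ has slopes above $\gamma$. It is found in one pass over $H$. So the $\gamma$ of Theorem 4 is the least multiple of $W/w$ for which this packing has fewer than $M$ members, and binary search finds it. Skip the scale if it is not useful.

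Take as blocks the families $H(C)$ for the maximal poor clusters $C$. Compute $X_B$ by running all of (1) on the chains of $H(C)$, using union and $\circ$ and keeping abscissae in $[0,3w]$. Define $X_B^*$ as before. A family with $n$ members has abscissae at most $\min\{n,3w\}$, so $h=O(R)$ in Lemma 2. All blocks together thus cost $\tilde O(N\sqrt W)$. At the scale of Theorem 4, inequality (5) holds, the argument of Lemma 3 for poor blocks applies unchanged, and Theorem 4(iii) supplies $B^*$.

Group the blocks with fewer than $w$ members into bundles with fewer than $2w$ members, all but at most one having at least $w$. The block $B^*$ is not bundled. Within each bundle, combine the sets $X_B$ by $\circ$ along a balanced binary tree. By (5) and Lemma 2, the sum of the $a_B$ remains covered. The total cost is again $\tilde O(N\sqrt W)$. Regard each bundle as one block with an empty starred set. Now $m=O(N/w)$.

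Compute $t$ such that the abscissae of the $b_B(t)$ sum to within $3w$ of $M$, and skip the scale if there is none. Assign random strings as before, and define $d_B$ as in Lemma 4, without making the exchange. For a prefix of length $e$, the sum $\sum_{B\in S}d_B$ has variance at most $9w^2m/2^e$. Its terms and its mean are at most $3w$ in absolute value. By Bernstein's inequality, with high probability all these sums are bounded in absolute value by
$$\Delta_e=\kappa w\big(1+\sqrt{m/2^e}\big)\log N.$$
The induction of Lemma 4 therefore works with $t$ as the only mark and with radius $2\Delta_e$ in the merges at depth $e$.

By Lemma 2, such a merge costs $\tilde O\big(w\sqrt W(1+m/2^e)^{3/4}\big)$, and there are at most $\min\{2^e,m\}$ of them. Each depth thus costs $\tilde O(mw\sqrt W)=\tilde O(N\sqrt W)$. As in Theorem 5, the best offer to $M$ equals $F(M)$, and tracing it back gives the partition. ∎

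## 7. Conclusions

Once a minimum spanning tree with integer weights at most $W$ is known, randomization reduces the cost of exact maximum sum-of-splits clustering from $\Theta(N^2)$ to $\tilde O(NW^{3/4})$ for all optimal values, and to $\tilde O(NW^{1/2})$ for one number of clusters. The cost of obtaining the tree must be added, and remains quadratic for an arbitrary full matrix. For unrestricted real weights, Theorem 3 shows that computing all optimal values cannot be asymptotically faster than $(\max,+)$-convolution.

Our computation of profiles uses only that the numbers $s(C)$ are integers in $[0,W]$. It therefore also selects $M$ disjoint clusters of largest total score from any binary hierarchy with such scores. The results are theoretical, and the algorithms have not been implemented. We leave open whether the exponent $1/2$ can be reached for all $M$ simultaneously, and whether randomization can be avoided.
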